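\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb N_0}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\title{When Is Entropic Matching Exact?\\ A Classification of Mass-Action Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In expectation propagation for chemical reaction networks, messages are alternately propagated by the master equation and multiplied by log-linear sites, and entropic matching projects them onto a parametric family. We ask for which networks some family makes the projection error vanish. We answer this question for mass-action networks of any order and with any positive rate constants. We allow every smooth finite-dimensional family of strictly positive distributions and require that it absorb sites on all species. Such a family exists if and only if the network passes a finite test on the increments of its rates. For networks that pass, we derive an exact filter for the sites that consists of finitely many linear differential equations. For all others, including the Lotka--Volterra and two-stage gene expression models, the set of messages obtained from a product Poisson prior by varying the sites and their times has a dimension that grows linearly in the number of sites. The answer can be arithmetic: one two-species network has an exact family precisely when the ratio of two rate constants is an integer. Finally, we show that adding sufficient statistics never makes the product Poisson family exact unless it was exact already.
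\end{abstract}

\section{INTRODUCTION}

Chemical reaction networks (CRNs) describe molecular and population counts as Markov jump processes. The counts are usually observed with noise and at a few time points, so their reconstruction is a filtering and smoothing problem on an infinite state space. \citet{eich} approach this problem with expectation propagation (EP) \citep{minka,cseke}. They replace each likelihood by a log-linear site and use entropic matching \citep{ramalho,bronstein} to keep the messages in the product Poisson family. They identify this family as a limitation and suggest more expressive ones, such as energy-based models. This raises the question of whether \emph{any} finite-dimensional family can carry the messages of a given network without error.

For the Poisson family the answer is known. Monomolecular networks preserve it \citep{jahnke}, and \citet{anderson} characterize all product Poisson solutions of the master equation. Other closed-form solutions exist for linear birth--death processes \citep{kendall} and for hierarchic first-order networks \citep{reis}, and several have been derived by Lie-algebraic methods \citep{house,ohkubo,pechuan}. These works treat a prescribed family or a prescribed class of networks.

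For diffusions observed in white noise, the corresponding question is the existence of finite-dimensional filters. It is studied through the estimation algebra \citep{brockett,mitter}, which has led to nonexistence results \citep{hazewinkel} and to a classification in the case of maximal rank \citep{yau}. We are not aware of a counterpart for CRNs.

We give such a classification for all mass-action CRNs under log-linear sites on all species. It singles out a class that we call counter networks. These have an explicit finite linear filter. For every other network, each additional site increases the dimension of the set of messages.

Besides the estimation algebra, we borrow two ingredients. Jump counters were introduced by \citet{kruehner} for affine processes on compact state spaces. Our cycle condition, and the bracket computations of Section~\ref{s:cycles}, adapt the finite-dimensionality criteria of \citet{als} and \citet{agl} for Lie algebras of homogeneous derivations. Those criteria concern first-order operators, whereas a master operator can have any order. Moreover, an infinite-dimensional Lie algebra can have finite-dimensional orbits. Most of the necessity proof is devoted to these two obstacles, and it relies on the positivity of mass-action rates.

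\section{BACKGROUND}

\paragraph{Chemical Reaction Networks.}
A CRN has $n$ species and finitely many reactions. Reaction $j$ has substrate vector $\underline\nu_j\in\N^n$, product vector $\bar\nu_j\in\N^n$, change vector $\nu_j=\bar\nu_j-\underline\nu_j\ne0$ and rate constant $c_j>0$. Its order is the number of substrate molecules. The CRN is \emph{monomolecular} if every substrate and every product contains at most one molecule.

We call the distinct change vectors \emph{jumps} and collect them in the set $\cV$. Under mass-action kinetics, the rate of a jump and the total rate are the polynomials
\[
\Lambda_\nu(x)=\sum_{j:\,\nu_j=\nu}c_j\,(x)_{\underline\nu_j},\qquad \lambda(x)=\sum_{\nu\in\cV}\Lambda_\nu(x),
\]
where $(x)_y=\prod_i x_i(x_i-1)\cdots(x_i-y_i+1)$. We also write $z^x=\prod_i z_i^{x_i}$. The law of the state $X(t)$ solves the master equation $\dot p_t=\cL p_t$, where
\[
[\cL q](x)=\sum_{\nu\in\cV}\Lambda_\nu(x-\nu)\,q(x-\nu)-\lambda(x)\,q(x)
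\]
and $q=0$ outside $\N^n$. We denote by $P_t$ the operator that maps $p_0$ to the minimal solution $p_t$, so explosive networks need not be excluded.

\paragraph{Entropic Matching and Sites.}
Given a family $q_\theta=q(\cdot\mid\theta)$, entropic matching chooses $\dot\theta$ so that $\dot\theta^\top\nabla_\theta\log q_\theta$ is the least-squares approximation of $\cL q_\theta/q_\theta$ under $q_\theta$. The residual vanishes precisely when $\cL q_\theta$ is tangent to the family. At an observation time $t_i$, the algorithm of \citet{eich} multiplies the message by a \emph{site} $\exp(\xi_i^\top x)$.

\section{EXACT FAMILIES FOR CHEMICAL REACTION NETWORKS}

\subsection{Exact Families and Message Dimension}

A \emph{family} is a collection of strictly positive distributions $q_\theta$ on $\N^n$, indexed by a nonempty open subset of $\R^p$, such that $q_\theta(x)$ is smooth in $\theta$ for every $x$. It need not be exponential, and its parameters may be redundant. We set
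\[
T_\theta=\spn\{q_\theta,\ \partial_{\theta_1}q_\theta,\dots,\partial_{\theta_p}q_\theta\},
\]
where $q_\theta$ is included to account for normalization.

\begin{definition}
A family is \emph{exact} for a CRN if, for every $\theta$,
\begin{equation}\label{eq:exact}
\cL q_\theta\in T_\theta\qquad\text{and}\qquad x_i\,q_\theta\in T_\theta,\quad i=1,\dots,n.
\end{equation}
\end{definition}

Thus neither propagation nor an infinitesimal site causes a projection error. This is a local requirement. To measure complexity globally, we fix a product Poisson distribution $p_0$ with positive means and consider the unprojected messages
\begin{equation}\label{eq:message}
\pi_N\ \propto\ e^{\xi_N^\top x}P_{\tau_N}\cdots e^{\xi_1^\top x}P_{\tau_1}p_0,\qquad \tau_i>0,\quad \xi_i\in(-\infty,0)^n .
\end{equation}
The sign restriction makes them normalizable for every network. The \emph{message dimension} $d_N$ is the maximal rank of the Jacobian of $(\tau_1,\xi_1,\dots,\tau_N,\xi_N)\mapsto\pi_N$. Any smooth representation of these messages needs at least $d_N$ parameters.

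\subsection{Counter Networks}

Write $\Delta_\gamma f(x)=f(x+\gamma)-f(x)$. A polynomial $f$ has \emph{constant increments} if $\Delta_\nu f$ is constant for every $\nu\in\cV$. In that case $\Delta_\gamma f$ is a constant $f[\gamma]$ for every integer combination $\gamma$ of jumps, and $f[\gamma]$ is additive in $\gamma$.

Suppose that all rates $\Lambda_\nu$ have constant increments. We call a jump $\nu$ \emph{free} if $\Lambda_\nu[\nu]=0$ and \emph{counted} otherwise. For a counted jump we write
\[
\Lambda_\nu=\kappa_\nu\rho_\nu,\qquad \kappa_\nu=-\Lambda_\nu[\nu],
\]
and call the polynomial $\rho_\nu$ its \emph{counter}. Thus $\rho_\nu[\nu]=-1$. Different jumps may share a counter, and both $\kappa_\nu$ and $\rho_\nu$ may be negative. We denote the set of distinct counters by $\cR$ and the set of free jumps by $\cF$. The \emph{counter graph} has vertex set $\cR$. It has an edge $\rho_\nu\to\rho$ with label $\nu$ whenever $\nu$ is counted and $\rho[\nu]>0$.

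\begin{definition}
A CRN is a \emph{counter network} if the following conditions hold.
\begin{itemize}
\item[(C1)] Every rate $\Lambda_\nu$ has constant increments.
\item[(C2)] For every jump $\nu$, we have $\Lambda_\mu[\nu]=0$ for all $\mu\in\cF$, and $\rho[\nu]\in\N$ for every $\rho\in\cR$ that is not the counter of $\nu$.
\item[(C3)] The labels along every directed cycle of the counter graph sum to zero.
\end{itemize}
\end{definition}

All three conditions can be checked directly from the list of reactions. They decide our question.

\begin{theorem}\label{thm:main}
A mass-action CRN has an exact family if and only if it is a counter network. For a counter network, $d_N$ is bounded in $N$. For every other mass-action CRN,
\[
n+N-1\ \le\ d_N\ \le\ (n+1)N\qquad\text{for all }N\ge1 .
\]
\end{theorem}

Necessity is proved in Sections~\ref{s:algebra} and~\ref{s:conditions}. An exact family forces every species in a higher-order substrate to obey a conservation law. This makes the estimation algebra finite-dimensional, from which we derive (C1)--(C3). Sufficiency and the statements about $d_N$ are proved in Section~\ref{s:dimension}, using the filter of Section~\ref{s:filter}.

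\subsection{Other Statistics and Other Sites}

The simplest way to enrich the product Poisson family is to keep its base measure and add sufficient statistics. This never produces a new exact case. Nonlinear polynomial sites are also severely restricted, while observing fewer species often leaves the classification unchanged.

\begin{proposition}\label{prop:ext}
Consider a mass-action CRN.
\begin{itemize}
\item[(a)] There is an exact family of the form $q_\theta(x)\propto\exp(\theta^\top s(x))/\prod_i x_i!$, for some $s:\N^n\to\R^p$, if and only if the CRN is monomolecular.
\item[(b)] If an exact family satisfies $\phi\,q_\theta\in T_\theta$ for a polynomial $\phi$ and all $\theta$, then $\phi$ has constant increments. In particular, $\phi=x_i^2$ is impossible if some jump changes species $i$.
\item[(c)] Let $H$ be a matrix for which the vectors $H\nu$, $\nu\in\cV$, are nonzero and pairwise distinct. The equivalence in Theorem~\ref{thm:main} remains true if $x_1,\dots,x_n$ in \eqref{eq:exact} are replaced by the components of $Hx$.
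\end{itemize}
\end{proposition}

The proof is given in Section~\ref{s:ext}.

\section{EXACT FILTERING FOR COUNTER NETWORKS}\label{s:filter}

The filter follows the displacement of the state caused by one unit of a counter, or by one free jump. For $\alpha\in\cR\cup\cF$, a counted jump $\nu$ and a displacement $\gamma$, we define the signed rate
\[
r_{\alpha\nu}(\gamma)=\kappa_\nu\bigl(\one(\alpha=\rho_\nu)+\rho_\nu[\gamma]\bigr).
\]
The starting displacement is $0$ for a counter $\alpha$, and it is the vector $\alpha$ itself for a free jump. Let $\Gamma_\alpha$ be the set of displacements reachable from it by steps $\gamma\to\gamma+\nu$ with $r_{\alpha\nu}(\gamma)\ne0$.

The filter stores one coefficient $\omega_\alpha(\gamma,t)$ for each $\gamma\in\Gamma_\alpha$, and we set $\omega_\alpha=0$ elsewhere. Initially, $\omega_\rho(\gamma,0)=\one(\gamma=0)$ for $\rho\in\cR$ and $\omega_\mu(\gamma,0)=0$ for $\mu\in\cF$. For sites $\xi_i\in\R^n$ at times $0<t_1<\dots<t_N$, the coefficients obey the linear equations with resets
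\begin{equation}\label{eq:filter}
\begin{aligned}
\dot\omega_\alpha(\gamma,t)&=\sum_{\nu\in\cV\setminus\cF}\bigl[r_{\alpha\nu}(\gamma-\nu)\,\omega_\alpha(\gamma-\nu,t)-r_{\alpha\nu}(\gamma)\,\omega_\alpha(\gamma,t)\bigr]+\one(\alpha\in\cF,\ \gamma=\alpha),\\
\omega_\alpha(\gamma,t_i)&=e^{\xi_i^\top\gamma}\,\omega_\alpha(\gamma,t_i^-).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:filter}
For a counter network, all sets $\Gamma_\alpha$ are finite. Fix $t\ge0$ and $z\in(0,\infty)^n$, and put $\bar\xi=\sum_{t_i\le t}\xi_i$ and $U_\alpha(z)=\sum_{\gamma}\omega_\alpha(\gamma,t)z^\gamma$. If the expectation below is finite for every $x\in\N^n$, then $U_\rho(z)>0$ for all $\rho\in\cR$, and
\begin{equation}\label{eq:pgf}
\E\Bigl[z^{X(t)}\prod_{t_i\le t}e^{\xi_i^\top X(t_i)}\Bigm|X(0)=x\Bigr]
=z^xe^{\bar\xi^\top x}\prod_{\rho\in\cR}U_\rho(z)^{\rho(x)}\ \exp\Bigl(\sum_{\mu\in\cF}\Lambda_\mu(x)\bigl(U_\mu(z)-t\bigr)\Bigr).
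\end{equation}
The finiteness assumption always holds for $z\in(0,1]^n$ and nonpositive sites.
\end{theorem}

The derivation is in Section~\ref{s:filterproof}. Averaging \eqref{eq:pgf} over the initial distribution gives the generating function of the unnormalized message. Hence $(t,\bar\xi,\omega)$ is a recursively computable description of the message, and its size
\begin{equation}\label{eq:size}
p^*=1+n+\sum_{\alpha\in\cR\cup\cF}|\Gamma_\alpha|
\end{equation}
depends neither on the number of sites nor on the copy numbers.

\section{APPLICATION TO SPECIFIC NETWORKS}

\paragraph{Benchmark Models.}
None of the four benchmarks of \citet{eich} has an exact family, for any positive rate constants. The Lotka--Volterra, motility and enzyme models each contain a jump of rate $c\,x_ix_l$ whose increments are not constant, which violates (C1). In the gene expression model, translation is a free jump whose rate is changed by transcription, which violates (C2). Thus linear rates do not suffice.

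\paragraph{Bursts and Fragmentation.}
Consider inflows of arbitrary complexes, together with reactions that turn one molecule $\mathsf X_i$ into a complex not containing $\mathsf X_i$. The inflows are free and the counters are copy numbers, so (C1) and (C2) hold. Condition (C3) holds precisely when every reaction on a cycle is a plain conversion $\mathsf X_i\to\mathsf X_l$.

\paragraph{Birth, Death and Differentiation.}
The network $\emptyset\xrightarrow{a}\mathsf X$, $\mathsf X\xrightarrow{b}2\mathsf X$, $\mathsf X\to\emptyset$ has the counters $x$ and $-x-a/b$. They form a cycle with labels $-1$ and $+1$, so this is a counter network. Its filter has four coefficients and recovers the linear-fractional structure of \citet{kendall}. If death is replaced by differentiation $\mathsf X\to\mathsf Y$, the cycle produces one molecule of $\mathsf Y$. Then (C3) fails and no exact family exists.

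\paragraph{An Arithmetic Condition.}
Consider
\[
\mathsf A\to\emptyset,\qquad \mathsf A\xrightarrow{a}\mathsf A+\mathsf B,\qquad \mathsf B\xrightarrow{b}2\mathsf B,\qquad \mathsf B\to\emptyset .
\]
The counters are $x_{\mathsf A}$, $x_{\mathsf B}$ and $\rho=-x_{\mathsf B}-(a/b)\,x_{\mathsf A}$. The only cycle joins $x_{\mathsf B}$ and $\rho$, and its labels cancel. The loss of one $\mathsf A$ raises $\rho$ by $a/b$, and the other requirements of (C2) hold automatically. Hence an exact family exists \emph{if and only if $a/b$ is an integer}. For $a/b=m\in\{1,2,\dots\}$ the filter \eqref{eq:filter} has $m+6$ coefficients. For any other ratio, $d_N\ge N+1$.

\paragraph{Higher-Order Reactions.}
Counter networks need not be of first order. Let $\mathsf A\rightleftharpoons\mathsf B$, and let the complexes $2\mathsf A$, $\mathsf A+\mathsf B$ and $2\mathsf B$ catalyze the production of $\mathsf P$ with rate constants $c$, $2c$ and $c$. The production rate $c(x_{\mathsf A}+x_{\mathsf B})(x_{\mathsf A}+x_{\mathsf B}-1)$ is conserved, and (C1)--(C3) hold.

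\section{CONCLUSION}

We determined the mass-action CRNs for which some finite-dimensional family makes entropic matching with log-linear sites exact, and we gave a finite linear filter for all of them. For the remaining networks, a more expressive family can reduce the projection error but cannot remove it. This includes every smoothly parametrized energy-based model with full support.

The results have three limitations. First, exactness refers to the sites, so the error of replacing a likelihood by a site remains. Second, we assume full support, which excludes the trivial exact families on a single finite compatibility class, and we treat partial observation only under the condition of Proposition~\ref{prop:ext}(c). Third, the bound on $d_N$ concerns the exact representation of forward messages. It is not a lower bound on approximation error or on running time. Quantifying the best error attainable with $p$ parameters is a natural next step.

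\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary Materials\end{center}

\section{THE ESTIMATION ALGEBRA}\label{s:algebra}

Throughout Sections~\ref{s:algebra} and~\ref{s:conditions} we assume that the CRN has an exact family.

\subsection{Weights and Brackets}

Let $\gamma\in\mathbb Z^n$, and let $f$ be a polynomial that vanishes at every $x\in\N^n$ with $x+\gamma\notin\N^n$. Equivalently, $(x_i)_{-\gamma_i}$ divides $f$ whenever $\gamma_i<0$. We define the operator $S^\gamma f$ on functions on $\N^n$ by
\[
[(S^\gamma f)q](x)=f(x-\gamma)\,q(x-\gamma),
\]
and call $\gamma$ its \emph{weight}. Operators of weight zero are multiplications by polynomials. Direct computation gives
\begin{equation}\label{eq:bracket}
(S^\mu f)(S^\nu g)=S^{\mu+\nu}\bigl(f(\cdot+\nu)\,g\bigr),\qquad
[S^\mu f,S^\nu g]=S^{\mu+\nu}\bigl(g\,\Delta_\nu f-f\,\Delta_\mu g\bigr).
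\end{equation}
With $L_\nu=S^\nu\Lambda_\nu$ we have $\cL=\sum_\nu L_\nu-\lambda$.

The \emph{estimation algebra} $\g$ is the real Lie algebra generated by $\cL,x_1,\dots,x_n$. Since $[x_i,S^\gamma f]=\gamma_iS^\gamma f$, it is the direct sum of its weight spaces $\g_\gamma$. In particular, it is also generated by the $L_\nu$, $\lambda$ and the $x_i$.

\begin{lemma}\label{lem:orbit}
We have $\g q_\theta\subseteq T_\theta$ for all $\theta$ in a nonempty open set. Every $\g_\gamma$ is finite-dimensional.
\end{lemma}

\begin{proof}
Near a point where $\dim T_\theta$ is maximal, a fixed subset of $q_\theta,\partial_{\theta_1}q_\theta,\dots,\partial_{\theta_p}q_\theta$ is a basis of $T_\theta$, and its values at a fixed finite set of states form an invertible matrix. Consider the finite sums $a$ of operators $S^\gamma f$ with $aq_\theta\in T_\theta$ on this neighborhood. By Cramer's rule, $aq_\theta=V_aq_\theta$ for a first-order differential operator $V_a$ in $\theta$ whose coefficients are smooth and independent of $x$. Each value of $aq$ is a finite linear combination of values of $q$, so $a$ commutes with every $V_b$. Therefore
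\[
[a,b]\,q_\theta=[V_b,V_a]\,q_\theta\in T_\theta,
\]
because $[V_b,V_a]$ is again of first order. Together with \eqref{eq:exact}, this proves the first claim. Since $q_\theta>0$, the equation $(S^\gamma f)q_\theta=0$ forces $f=0$. Thus $\g_\gamma$ embeds into $\g q_\theta$.
\end{proof}

From now on we use only that $\g q$ is finite-dimensional for one strictly positive function $q$.

\begin{lemma}\label{lem:diag}
Suppose that a Lie algebra of the above operators has finite-dimensional weight spaces and contains a polynomial $\phi$ and an operator $S^\gamma f\ne0$. Then $\Delta_\gamma\phi$ is constant.
\end{lemma}

\begin{proof}
By \eqref{eq:bracket}, $\ad_\phi^m(S^\gamma f)=S^\gamma\bigl(f\,(\Delta_\gamma\phi)^m\bigr)$. The degrees of these polynomials must be bounded in $m$.
\end{proof}

In particular, the total rate $\lambda$ has constant increments.

\subsection{A Conservation Law}

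\begin{lemma}\label{lem:cons}
There is $w\in[0,\infty)^n$ with $w^\top\nu=0$ for all $\nu\in\cV$, such that $w_i>0$ for every species $i$ in a substrate of order at least two.
\end{lemma}

\begin{proof}
Let $y$ be such a substrate with $y_i\ge1$, and let $e_1,\dots,e_n$ be the unit vectors. Put $y'=y-e_i\ne0$ and $\psi=\prod_l\Delta_{e_l}^{y'_l}\lambda$. Differences commute and $\Delta_\nu\lambda$ is constant, so $\Delta_\nu\psi=0$. As $\psi$ is a polynomial, $\nu^\top\nabla\psi=0$ for all $\nu\in\cV$.

The identity $\Delta_{e_l}(x)_v=v_l\,(x)_{v-e_l}$ shows that $\psi$ is a nonnegative combination of falling factorials in which $x_i$ has a positive coefficient. At a point whose coordinates exceed all reaction orders, each of these falling factorials has a nonnegative gradient. There $\nabla\psi$ is nonnegative and has a positive $i$th entry. We take $w$ to be the sum of these gradients over all pairs $(y,i)$, and $w=0$ if there are none.
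\end{proof}

We fix this $w$, denote its support by $I$, and denote the set of remaining species by $J$. If a substrate is not supported in $I$, it is a single molecule of a species in $J$. Then $w^\top\bar\nu_j=w^\top\underline\nu_j=0$, so the reaction does not change $x_I$. Hence each of the generators $L_\nu$, $\lambda$, $x_i$ has the form
\begin{equation}\label{eq:form}
S^\gamma f,\qquad f(x)=\phi_f(x_I)+\ell_f(x_J),\qquad \ell_f\text{ linear, and }\ell_f=0\text{ unless }\gamma_I=0 .
\end{equation}

\begin{lemma}\label{lem:finite}
The algebra $\g$ is finite-dimensional.
\end{lemma}

\begin{proof}
We first check that brackets preserve \eqref{eq:form}. For two such operators $S^\mu f$ and $S^\nu g$, the polynomial $\Delta_\nu f$ depends only on $x_I$. The part of $g\,\Delta_\nu f$ that involves $x_J$ is therefore $\ell_g\,\Delta_\nu f$. If $\ell_g\ne0$, then $\nu_I=0$ and this part equals $\ell_f(\nu_J)\,\ell_g$. It is linear, and it vanishes unless also $\mu_I=0$. The term $f\,\Delta_\mu g$ is symmetric. Thus all elements of all $\g_\gamma$ have the form \eqref{eq:form}.

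By Lemma~\ref{lem:orbit}, it remains to show that only finitely many weights occur. Since $\g q$ is finite-dimensional, there is a finite set $F$ of states on which no nonzero element of $\g q$ vanishes identically. If $0\ne S^\gamma f\in\g$, then $(S^\gamma f)q$ is nonzero and supported in $\{x\ge\gamma\}$. So $\gamma\le x$ for some $x\in F$, and the weights are bounded above.

Every weight is a sum of jumps, so $w^\top\gamma=0$. Together with the upper bound, this bounds $\gamma_I$ below. For $i\in J$, a nonzero polynomial of the form \eqref{eq:form} is not divisible by $x_i(x_i-1)$, so $\gamma_i\ge-1$.
\end{proof}

Consequently, if $a\in\g_\mu$ with $\mu\ne0$ and $b\in\g_\nu$, then $\ad_a^mb=0$ for large $m$, since the weights $\nu+m\mu$ are distinct.

\section{DERIVATION OF THE COUNTER CONDITIONS}\label{s:conditions}

\subsection{Constant Increments}

\paragraph{Jumps That Fix $x_I$.}
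Let $\mu\in\cV$ with $\mu_I=0$, and put $f=\Lambda_\mu$. By \eqref{eq:form}, $\Delta_\nu f$ is constant whenever $\nu_I=0$, and in particular for $\nu=\mu$. If $\nu_I\ne0$, then $\Lambda_\nu$ and $\Delta_\nu f$ depend only on $x_I$, so they are invariant under translation by $\mu$. Induction with \eqref{eq:bracket} gives
\[
\ad_{L_\mu}^mL_\nu=S^{\nu+m\mu}\Bigl(\Lambda_\nu\prod_{l=0}^{m-1}(\Delta_\nu f+l\,\Delta_\mu f)\Bigr).
\]
One factor must be the zero polynomial, so $\Delta_\nu f$ is constant here as well. Thus $\Lambda_\mu$ has constant increments.

\paragraph{Jumps That Change $x_I$.}
Subtracting the rates just treated from $\lambda$, we see that $\lambda'=\sum_{\nu_I\ne0}\Lambda_\nu$ has constant increments. It is a polynomial in $x_I$. Suppose that its degree is $D\ge2$, and let $\cV_D$ be the set of jumps with $\nu_I\ne0$ and $\deg\Lambda_\nu=D$. We derive a contradiction in three steps. Since leading coefficients are positive and cannot cancel, it then follows that all rates with $\nu_I\ne0$ have degree at most one, which completes the proof of (C1).

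\emph{Step 1: there are $m_\nu\in\N$, not all zero, with $\sum_{\nu\in\cV_D}m_\nu\nu_I=0$.}
The leading homogeneous part of $\lambda'$ is $\Phi(u)=\sum_jc_ju^{\underline\nu_j}$, where $j$ runs over the reactions of order $D$ that change $x_I$. The part of $\Delta_\nu\lambda'$ of degree $D-1\ge1$ is $\nu_I^\top\nabla\Phi$, so it vanishes. Hence $\Phi$ is a positive constant on the polytope
\[
K=\bigl((1,\dots,1)+\spn\{\nu_I:\nu\in\cV\}\bigr)\cap[0,\infty)^I,
\]
which is compact by Lemma~\ref{lem:cons}.

If the claim fails, Gordan's alternative over the rationals gives a vector $v$ with $v^\top\nu_I>0$ for all $\nu\in\cV_D$. Let $u$ maximize $v^\top u$ on $K$. Since $\Phi(u)>0$, some reaction $j$ in $\Phi$ has $u^{\underline\nu_j}>0$. All coordinates that this reaction decreases are then positive, so $u+\varepsilon(\nu_j)_I\in K$ for small $\varepsilon>0$. This contradicts maximality.

\emph{Step 2: a reverse operator exists.}
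For polynomials $f$ in $x_I$, the map $S^\gamma f\mapsto S^{\gamma_I}f$ respects \eqref{eq:bracket}. So the operators $\bar L_\nu=S^{\nu_I}\Lambda_\nu$, $\nu\in\cV_D$, and $x_i$, $i\in I$, on $\N^I$ generate a Lie algebra $\h$ that is a quotient of a subalgebra of $\g$. It is finite-dimensional. Let $\mathfrak r$ be its solvable radical. We use two standard facts about finite-dimensional real Lie algebras \citep[Ch.~I, \S5.3 and \S6.1]{bourbaki}: the ideal $[\h,\mathfrak r]$ acts as zero in every finite-dimensional irreducible representation, and the Killing form of $\h/\mathfrak r$ is nondegenerate.

Fix $\nu$ with $m_\nu>0$, and put $\gamma=\nu_I$. The product $b=\prod_{\mu\in\cV_D}\bar L_\mu^{m_\mu}$, taken in any order, has weight zero. By \eqref{eq:bracket}, it is multiplication by a nonzero polynomial. Choose $x^0\in\N^I$ where this polynomial is nonzero. The functions supported on the finite set $\{x\in\N^I:w_I^\top x=w_I^\top x^0\}$ form a representation of $\h$ in which $b$ is not nilpotent.

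If $\bar L_\nu\in\mathfrak r$, then $\bar L_\nu=[x_i,\bar L_\nu]/\gamma_i\in[\h,\mathfrak r]$ for any $i$ with $\gamma_i\ne0$. Then $\bar L_\nu$, and hence $b$, acts as zero on every composition factor of this representation, so $b$ is nilpotent. Therefore $\bar L_\nu\notin\mathfrak r$. By invariance under the $x_i$, the Killing form of $\h/\mathfrak r$ pairs weight $\gamma$ only with weight $-\gamma$. Its nondegeneracy yields an element $0\ne S^{-\gamma}g\in\h$.

\emph{Step 3: the rate is linear.}
Put $Q(x)=\Lambda_\nu(x)\,g(x+\gamma)$. Then $[S^{-\gamma}g,\bar L_\nu]=Q(x)-Q(x-\gamma)$ lies in $\h$, so $\Delta_\gamma^2Q$ is constant by Lemma~\ref{lem:diag}. Thus $t\mapsto Q(x+t\gamma)$ has degree at most two, and its coefficient of $t^2$ does not depend on $x$.

As $w_I^\top\gamma=0$ and $\gamma\neq0$, there are indices with $\gamma_l<0<\gamma_i$. Then $x_l$ divides $\Lambda_\nu$ and $x_i$ divides $g$. So $Q=x_l\,(x_i+\gamma_i)\,R$, where $R\ne0$ is divisible by $\Lambda_\nu/x_l$. Along each line $x+t\gamma$, the first two factors have degree two with leading coefficient $\gamma_l\gamma_i$. Hence $R$ is constant on each such line, with the same value on all of them. It follows that $\deg\Lambda_\nu=1$, which contradicts $D\ge2$. \qed

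\subsection{Integrality and Cycles}\label{s:cycles}

The next lemma adapts Lemmas 4.2 and 4.3 of \citet{agl} to polynomials with constant increments.

\begin{lemma}\label{lem:pair}
Let $S^\mu f$ and $S^\nu g$ be nonzero elements of $\g$, where $\mu\ne0$ and $f,g$ have constant increments. Then either $f[\nu]\in-f[\mu]\,\N$, or $g\in\R f$ and $f[\nu]=f[\mu]$.
\end{lemma}

\begin{proof}
We have $\ad_{S^\mu f}^m(S^\nu g)=S^{\nu+m\mu}g_m$, where $g_0=g$ and
\[
g_{m+1}=(f[\nu]+mf[\mu])\,g_m-g_m[\mu]\,f .
\]
If $g\notin\R f$, the coefficient of $g$ in $g_m\in\spn\{f,g\}$ is $\prod_{l=0}^{m-1}(f[\nu]+lf[\mu])$. If $g\in\R f$, then $g_m=g\prod_{l=0}^{m-1}(f[\nu]+(l-1)f[\mu])$. In both cases $g_m=0$ for large $m$, so a factor vanishes.
\end{proof}

\paragraph{Condition (C2).}
For a free jump $\mu$, the lemma applied to $L_\mu$ and $L_\nu$ gives $\Lambda_\mu[\nu]=0$. For a counted jump $\mu$, we apply it to $S^\mu\rho_\mu$ and $L_\nu$. Either $\rho_\mu[\nu]\in\N$, or $\Lambda_\nu\in\R\rho_\mu$ and $\rho_\mu[\nu]=-1$. In the second case $\rho_\mu$ is the counter of $\nu$.

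\paragraph{Condition (C3).}
We shorten cycles by brackets, as in \citet{als} and \citet[Theorem~3.1]{agl}. Call $(\gamma,\rho)$ a \emph{root} if $\rho\in\cR$, $S^\gamma\rho\in\g$, $\rho[\gamma]=-1$, and $\rho'[\gamma]\in\N$ for all other counters $\rho'$. By (C2), every counted jump $\nu$ gives a root $(\nu,\rho_\nu)$. The counter graph has no loops, so it suffices to prove the following by induction on $r\ge2$: if $(\gamma_1,\rho_1),\dots,(\gamma_r,\rho_r)$ are roots with distinct counters and $\rho_{i+1}[\gamma_i]>0$ cyclically, then $\sigma=\sum_i\gamma_i=0$.

For $r=2$, put $a=\rho_2[\gamma_1]$ and $b=\rho_1[\gamma_2]$. By symmetry, we may assume $b\ge a\ge1$. Then $[S^{\gamma_2}\rho_2,S^{\gamma_1}\rho_1]=S^\sigma f$ with $f=a\rho_1-b\rho_2$, and
\[
f[\gamma_2]=ab+b\ >\ b-a=f[\sigma]\ \ge\ 0 .
\]
If $\sigma\ne0$, this contradicts Lemma~\ref{lem:pair} for $S^\sigma f$ and $S^{\gamma_2}\rho_2$.

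Let $r\ge3$. If $\rho_1[\gamma_2]>0$, the case $r=2$ gives $\gamma_2=-\gamma_1$. Then $\rho_3[\gamma_2]=-\rho_3[\gamma_1]\le0$, which is false. So $\rho_1[\gamma_2]=0$, and
\[
[S^{\gamma_2}\rho_2,S^{\gamma_1}\rho_1]=\rho_2[\gamma_1]\ S^{\gamma_1+\gamma_2}\rho_1 .
\]
Since $\rho_2[\gamma_1+\gamma_2]=\rho_2[\gamma_1]-1\ge0$, the pair $(\gamma_1+\gamma_2,\rho_1)$ is a root, and $\rho_3[\gamma_1+\gamma_2]>0$. Replacing the first two roots by this one gives a shorter cycle with the same sum. \qed

Thus every CRN with an exact family is a counter network.

\section{DERIVATION OF THE EXACT FILTER}\label{s:filterproof}

In this section we assume (C1)--(C3) and prove Theorem~\ref{thm:filter}.

\paragraph{Finiteness.}
For $\gamma\in\Gamma_\alpha$, we regard $\one(\alpha=\rho)+\rho[\gamma]$ as a number of tokens of type $\rho$. A step $\nu$ requires and removes one token of type $\rho_\nu$, and it creates $\rho[\nu]$ tokens of each other type $\rho$. By (C2) and induction, all token numbers lie in $\N$. Every $\gamma\in\Gamma_\alpha$ is therefore the starting displacement plus the sum of the jumps in finite family trees, one for each starting token. It suffices to show that trees rooted at a given type have only finitely many possible sums.

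Consider a simple cycle $\rho_1\to\dots\to\rho_r\to\rho_1$ with labels $\nu^1,\dots,\nu^r$. By (C3), $\sum_i\rho[\nu^i]=0$ for every counter $\rho$. If $\rho$ is off the cycle, all terms are nonnegative and hence zero. If $\rho=\rho_{i+1}$, the only negative term is $\rho[\nu^{i+1}]=-1$, while $\rho[\nu^i]\ge1$. So $\rho[\nu^i]=1$ and the other terms vanish. A jump that labels an edge of a cycle thus creates exactly one token, of the next type on that cycle.

Starting at the root, follow the single descendant for as long as such jumps occur. This gives a walk within one strongly connected component. By (C3), its sum depends only on its endpoints. After the walk, either the tree ends, or one further jump creates a bounded number of tokens in strictly later components. Induction over the acyclic graph of components proves finiteness.

\paragraph{The Backward Function.}
For $0\le s\le t$, define $\zeta(s)=z\exp(\sum_{s<t_i\le t}\xi_i)$ componentwise, and let
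\[
\beta_s(x)=\E\Bigl[z^{X(t)}\prod_{s<t_i\le t}e^{\xi_i^\top X(t_i)}\Bigm|X(s)=x\Bigr].
\]
Considering paths without jumps on $[s,t]$, respectively on $[0,s]$, gives
\begin{equation}\label{eq:bounds}
\zeta(s)^xe^{-\lambda(x)t}\le\beta_s(x)\le C(x)\,\beta_0(x)<\infty,
\end{equation}
with $C(x)$ independent of $s$. Let the positive continuous functions $u_\rho$ solve, backward from $u_\rho(t)=1$,
\begin{equation}\label{eq:u}
-\frac{d}{ds}\log u_\rho=\sum_{\nu:\,\rho_\nu=\rho}\kappa_\nu\bigl(B_s(\nu)-1\bigr),\qquad
B_s(\gamma)=\zeta(s)^\gamma\prod_{\rho\in\cR}u_\rho(s)^{\rho[\gamma]}.
\end{equation}
On the maximal interval of existence, set
\[
\hat\beta_s(x)=\zeta(s)^x\prod_{\rho\in\cR}u_\rho(s)^{\rho(x)}\exp\Bigl(\sum_{\mu\in\cF}\Lambda_\mu(x)\int_s^t(B_v(\mu)-1)\,dv\Bigr).
\]
The rates of free jumps are conserved, so $\hat\beta_s(x+\nu)=B_s(\nu)\hat\beta_s(x)$. Between sites we have $-\partial_s\log\hat\beta_s(x)=\sum_{\nu\in\cV}\Lambda_\nu(x)(B_s(\nu)-1)$, and at a site we have $\hat\beta_{t_i^-}(x)=e^{\xi_i^\top x}\hat\beta_{t_i}(x)$. Hence, along a path with finitely many jumps $\nu^l$ at times $v_l\in(s,t]$ different from the site times,
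\[
\frac{z^{X(t)}\prod_{s<t_i\le t}e^{\xi_i^\top X(t_i)}}{\hat\beta_s(X(s))}
=\prod_lB_{v_l}(\nu^l)\ \exp\Bigl(-\int_s^t\sum_{\nu\in\cV}\Lambda_\nu(X(v))\,(B_v(\nu)-1)\,dv\Bigr).
\]
The right-hand side is the likelihood ratio, with respect to $X$, of the jump process with rates $B_v(\nu)\Lambda_\nu(x)$. By (C1), the total rate of either process on $[s,t]$ is $O(1+m)$ after $m$ jumps. Neither process explodes, so the ratio has expectation one, and $\hat\beta_s=\beta_s$.

Now fix $x$ with $x+\nu\in\N^n$ for all $\nu$. By \eqref{eq:bounds}, $B_s(\nu)=\beta_s(x+\nu)/\beta_s(x)$ is bounded uniformly in $s$. By \eqref{eq:u}, $\log u_\rho$ stays bounded, so the solution exists on all of $[0,t]$.

\paragraph{The Forward Coefficients.}
Put $u_\mu=1$ for $\mu\in\cF$. Equation \eqref{eq:u} and the identity $B_s(\gamma+\nu)=B_s(\gamma)B_s(\nu)$ give
\[
-\frac{d}{ds}\bigl(u_\alpha B_s(\gamma)\bigr)=u_\alpha\sum_{\nu\in\cV\setminus\cF}r_{\alpha\nu}(\gamma)\bigl(B_s(\gamma+\nu)-B_s(\gamma)\bigr).
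\]
This is the adjoint of the homogeneous part of \eqref{eq:filter}. Therefore the finite sum
\[
W_\alpha(s)=u_\alpha(s)\sum_\gamma\omega_\alpha(\gamma,s)B_s(\gamma)
\]
has derivative $0$ for $\alpha\in\cR$ and derivative $B_s(\alpha)$ for $\alpha\in\cF$. It is continuous at the sites, where the resets of $\omega$ and $B$ cancel. Since $W_\alpha(t)=U_\alpha(z)$, the initial conditions give
\[
U_\rho(z)=u_\rho(0)>0,\qquad U_\mu(z)=\int_0^tB_s(\mu)\,ds .
\]
Substituting these into $\beta_0=\hat\beta_0$ proves \eqref{eq:pgf}. \qed

\section{DERIVATION OF THE MESSAGE DIMENSION}\label{s:dimension}

\paragraph{Smoothness.}
For the point mass $\delta_x$, the backward equation gives $\partial_\tau^mP_\tau\delta_x=P_\tau\cL^m\delta_x$ in $\ell^1$. The norm of this vector is bounded by a polynomial in $x$. An operator norm on $\ell^1$ is the supremum of the column norms, so $(\tau,\xi)\mapsto P_\tau e^{\xi^\top x}$ is smooth in operator norm on $[0,\infty)\times(-\infty,0)^n$. Also, $p_0$ is the product of $e^{-\sum_ix_i}$ and a summable function. Hence the right-hand side $M_N$ of \eqref{eq:message} is smooth in $\ell^1$. It is strictly positive, since $P_\tau q\ge e^{-\tau\lambda}q$ for $q\ge0$.

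Let $T$ be the span of $M_N$ and all its first partial derivatives. It is the space $T_\theta$ of the family $\pi_N$. The derivatives of $\pi_N$ sum to zero over $x$, so $\dim T$ exceeds the rank of $\pi_N$ by one.

\paragraph{Networks without an Exact Family.}
We use the rank argument familiar from accessibility in control theory \citep{krener}. Differentiating in $\xi_N$ shows that $x_iM_N\in T$ for all $i$. In particular, $d_1\ge n$.

Restrict $\pi_N$ to the open set where its rank is $d_N$. This family is not exact, so $\cL M_N\notin T$ at some point of the set. There, $P_\tau M_N$ and its derivatives with respect to $\tau$ and the previous parameters span a space of dimension $d_N+2$ at $\tau=0$. By continuity, the dimension is at least $d_N+2$ for small $\tau>0$. Multiplication by a further site is injective, so $d_{N+1}\ge d_N+1$. Thus $d_N\ge n+N-1$. The upper bound $(n+1)N$ is the number of parameters in \eqref{eq:message}.

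\paragraph{Counter Networks.}
By Theorem~\ref{thm:filter}, $\pi_N$ is determined by the statistic $(t_N,\bar\xi,\omega)\in\R^{p^*}$, with $p^*$ as in \eqref{eq:size}. This statistic depends smoothly on the times and sites, and it has locally constant rank on a dense open set. There the kernel of its Jacobian is tangent to its fibers, on which $\pi_N$ is constant. So $\pi_N$ has rank at most $p^*$ on that set. The set where $\pi_N$ has maximal rank is open, and therefore $d_N\le p^*$ for all $N$.

By the previous paragraph, a counter network must then have an exact family. Together with Section~\ref{s:conditions}, this proves Theorem~\ref{thm:main}. \qed

\section{DERIVATION FOR OTHER STATISTICS AND OTHER SITES}\label{s:ext}

\paragraph{Part (a).}
Put $\mathcal S=\spn\{1,s_1,\dots,s_p\}$, so that $T_\theta=\mathcal Sq_\theta$, and put $R_\nu(x)=\sum_{j:\,\nu_j=\nu}c_j\,(x)_{\bar\nu_j}$. Then
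\begin{equation}\label{eq:ratio}
\frac{[L_\nu q_\theta](x)}{q_\theta(x)}=R_\nu(x)\exp\bigl(\theta^\top(s(x-\nu)-s(x))\bigr),
\end{equation}
where the right-hand side is read as zero when $R_\nu(x)=0$. For a monomolecular network and $s(x)=x$, these ratios and $\lambda$ are affine. So the product Poisson family is exact.

Conversely, suppose that the family is exact. By Lemma~\ref{lem:orbit}, the right-hand side of \eqref{eq:ratio} lies in $\mathcal S$ for $\theta$ in an open set. Membership in the finite-dimensional space $\mathcal S$ is described by linear equations, each involving finitely many states. By analyticity, it therefore holds for all $\theta\in\R^p$. Taking $\theta=0$ gives $R_\nu\in\mathcal S$. We may thus choose $\theta$ such that $\theta^\top s-\varepsilon R_\nu$ is constant. Differentiating in $\varepsilon$ at zero gives $R_\nu(\Delta_{-\nu}R_\nu)^m\in\mathcal S$ for all $m$. Hence $\Delta_\nu R_\nu$ is constant. By Theorem~\ref{thm:main}, so is $\Delta_\nu\Lambda_\nu$.

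If $\nu_i\ne0$ and a polynomial $f=x_iG$ has constant $\Delta_\nu f$, then $G$ is constant. Indeed, $f$ has degree at most one along $\nu$, so $\Delta_\nu G=0$ and $\Delta_\nu f=\nu_iG$. Applied to $R_\nu$, this shows that a reaction that increases species $i$ has product $e_i$. Applied to $\Lambda_\nu$, it shows that a reaction that decreases species $i$ has substrate $e_i$. A reaction that only increases species then has an empty substrate, and one that only decreases species has an empty product. Thus the network is monomolecular.

\paragraph{Part (b).}
The proof of Lemma~\ref{lem:orbit} applies to the Lie algebra generated by $\g$ and $\phi$. Lemma~\ref{lem:diag}, applied to $\phi$ and each $L_\nu$, gives the claim.

\paragraph{Part (c).}
Only necessity needs a proof. Let $\g'$ be generated by $\cL$ and the components of $Hx$. Under brackets with these components, the terms $L_\nu$ and $\lambda$ of $\cL$ have the distinct joint eigenvalues $H\nu$ and $0$. So they all lie in $\g'$, and $\g=\g'+\spn\{x_1,\dots,x_n\}$. The proof of Lemma~\ref{lem:orbit} gives $\g'q_\theta\subseteq T_\theta$ for some $\theta$. Hence $\g q_\theta$ is finite-dimensional, which is all that Sections~\ref{s:algebra} and~\ref{s:conditions} require. \qed

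\end{document}
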